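# How far can spatial information lower the false discovery rate in imaging data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooling neighboring $p$-values allows discoveries at control levels where the conventional false discovery rate (FDR) procedure finds nothing. Zhang, Fan and Yu (2011) quantified this gain for their median-filter procedure $\mathrm{FDR}_L$ when boundary points are negligible. We determine the largest gain open to any procedure when there are at most $\rho$ boundary points per active point. The $p$-values are independent with a common alternative density $g$, and the active set fills at least a fixed fraction of an image of dimension $d\ge2$. The image size tends to infinity, and then $\rho\to0$.

If $g$ has finite supremum $M$, the smallest worst-case FDR at which discoveries can be made is asymptotic to an explicit multiple of $\rho$, namely $\rho/M$ when $M\ge5/4$. If the active set has no holes, the logarithm of this level is asymptotic to $-\frac12(d\rho)^{-1/(d-1)}\log M$. For nonincreasing $g$, the best median filter over a ball obeys both laws with $M$ replaced by $2M/(M+1)$.

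We also treat a fixed sensitivity, under moment conditions that cover Gaussian signals. Without holes, the optimal level in the plane is exponentially small in $1/\rho$, however weak the signal. In three or more dimensions it is of order $\rho$ for sufficiently weak signals. No permutation-invariant filter over a ball goes below order $\rho$.

*Key words and phrases:* false discovery rate, lack of identification, median filtering, minimax lower bound, sensitivity, unpredictable paths.

## 1. Introduction

A brain scan or an astronomical image gives rise to one test at each grid point, and the evidence at a single point is often limited. Suppose that the likelihood ratio is bounded by $M$ and that each hypothesis is independently false with probability $\pi_1=1-\pi_0$. Then the positive FDR of every procedure is at least $\pi_0/(\pi_0+\pi_1M)$ [Chi (2007, 2008), Chi and Tan (2008)]. Zhang, Fan and Yu (2011), hereafter ZFY, call the resulting absence of discoveries at small levels the *lack of identification phenomenon* (LIP).

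The $\mathrm{FDR}_L$ procedure of ZFY replaces each $p$-value by the median over a neighborhood. In their example, a five-point median lowers the critical level from order $M^{-1}$ to order $M^{-3}$. Their analysis assumes that the proportion of boundary points tends to zero, and they leave the comparison with other ways of aggregating for later work. If boundary points are ignored, larger neighborhoods lower the level indefinitely. Any limit on spatial aggregation must therefore come from the boundary.

Existing optimality theory addresses other settings. Rabinovich et al. (2020) and Abraham, Castillo and Roquain (2024) treat unstructured sparse signals. Sun et al. (2015) derive oracle rules under a specified spatial model. Cao and Wu (2022) and Davis and Walther (2026) locate break points in sequences. For estimation under squared error, Arias-Castro and Donoho (2009) analyze median filters, and Sadhanala, Wang and Tibshirani (2016) obtain minimax rates under a total variation bound. Tansey et al. (2018) observe empirically that $\mathrm{FDR}_L$ can be liberal. We know of no earlier determination of the critical level over all spatial procedures.

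We answer three questions, for independent $p$-values and in terms of the ratio $\rho$ of boundary points to active points.

- **What can any procedure achieve?** For bounded likelihood ratios, Theorem 4.1 gives the critical level with its exact constant as $\rho\to0$. For active sets without holes, it gives the exact constant in the exponent.
- **What does the median lose?** For bounded monotone likelihood ratios, Theorem 4.2 shows that the median acts as if $M$ were $2M/(M+1)$, which is less than 2. When $M=\infty$, median filtering creates a LIP that the unfiltered $p$-values do not have.
- **What if a fixed fraction of the signal must be found?** Theorems 4.3 and 4.4 treat this case under moment conditions. For planar images without holes, the level of the median filter, which is $\rho$ up to a logarithmic factor, can be improved to $e^{-c/\rho}$ and no further, apart from the value of $c$. For weak signals in three dimensions, it can be improved by at most a logarithmic factor.

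The last contrast comes from path detection. A dichotomy between two and three dimensions for detecting one anomalous path is known from Arias-Castro et al. (2008); see also Berger and Peres (2013). Our planar test uses a quadratic statistic and coarse graining, ideas taken from Lacoin (2010) and Chatterjee and Zeitouni (2018). Our three-dimensional construction adapts the unpredictable paths of Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998). We prove the versions that we need.

Section 2 defines the attainable levels, and Section 3 describes the aggregation rules. Section 4 states the results and revisits the example of ZFY. Section 5 discusses limitations. All proofs are in the Appendices.

## 2. Boundary ratio and attainable control levels

### 2.1. The model

Let $d\ge2$, $\mathcal V=\{1,\dots,m\}^d$ and $n=m^d$. An unknown set $A\subset\mathcal V$ is active, and all other points of $\mathbb Z^d$ are null. The $p$-values $p(v)$ are independent. They have the uniform law $P_0$ at null points. At active points they have a law $P_1\ne P_0$, with density $g$ and distribution function $G_1$. Put
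$$M=\operatorname{ess\,sup}g,\qquad \Delta=P_1(g>1)-P_0(g>1),\qquad \chi=\int_0^1\frac{dt}{g(t)}-1 .$$
Only points of $\mathcal V$ are tested. The $p$-values outside $\mathcal V$ carry no information and can be simulated. We write $V$ and $S$ for the numbers of false and true discoveries, $R=V+S$, and $\mathrm{FDR}=E\{V/(R\vee1)\}$.

Let $\|\cdot\|$ be the maximum norm and $Q_s(v)=\{x:\|x-v\|\le s\}$. Two points are *adjacent* if $\|x-y\|=1$, and *nearest neighbors* if their Euclidean distance is 1. Paths and connectivity refer to adjacency unless stated otherwise.

The *boundary* $\partial A$ is the set of points outside $A$ with a nearest neighbor in $A$. These are the null boundary points of ZFY for the five-point neighborhood, and for its seven-point analogue in three dimensions. A *hole* is a finite connected component of $\mathbb Z^d\setminus A$.

**Definition 1.** Fix $\pi_1\in(0,1/2)$. The class $\mathcal C_j=\mathcal C_j(\rho)$ consists of the sets $A\subset\mathcal V$ with
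$$|A|\ge\pi_1n,\qquad |\partial A|\le\rho|A|,$$
whose holes all have at least $j$ points. The class $\mathcal H=\mathcal H(\rho)$ consists of those with no holes.

Thus $\mathcal C_1$ places no restriction on holes, and $\mathcal H\subset\mathcal C_j$ for every $j$.

### 2.2. A measure of the LIP for all procedures

**Definition 2.** For a class $\mathcal C$ and $\gamma\in[0,1)$, let $\alpha_\infty(\mathcal C,\gamma)$ be the infimum of the levels $\alpha$ for which some sequence of procedures satisfies
$$\limsup_{n\to\infty}\sup_{A\in\mathcal C}\mathrm{FDR}\le\alpha,\qquad \lim_{n\to\infty}\inf_{A\in\mathcal C}P(R\ge1)=1,\qquad \liminf_{n\to\infty}\inf_{A\in\mathcal C}\frac{ES}{|A|}\ge\gamma .$$
We call $\gamma$ the *sensitivity* and $\alpha_\infty(\mathcal C)=\alpha_\infty(\mathcal C,0)$ the *critical level*.

The procedures may be randomized, may use the whole image, and may depend on $g$, $\rho$ and $\pi_1$. The quantity $\alpha_\infty$ of ZFY is defined through the estimated FDR of one procedure. Definition 2 uses the actual FDR, so that different procedures can be compared.

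## 3. Local aggregation rules

A *local rule* decides at $v$ by applying a fixed function to the $p$-values in a window around $v$. Neither the function nor the window depends on $n$.

### 3.1. Median and symmetric filters

Let the window be an $\ell^1$, $\ell^2$ or $\ell^\infty$ ball centered at $v$, of radius at least 1. Its size $k\ge5$ is odd, and we put $h=(k+1)/2$.

A *symmetric filter* is a local rule that is invariant under permutations of the $k$ values. The mean and the majority vote are examples. So is the *median filter*, which rejects when at least $h$ values are at most a threshold $t\in(0,1]$.

Restricting Definition 2 to these two families defines $\alpha_\infty^{\rm sym}$ and $\alpha_\infty^{\rm med}$. The window and the threshold are thereby optimized.

### 3.2. Three other rules

Put $X(v)=\mathrm I\{g(p(v))\le1\}-P_1(g\le1)$. Its mean is $0$ at active points and $\Delta$ at null points.

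**Rule I.** Choose a radius $s$ and a set $T\subset[0,1]$ of positive measure with $P_1(T)/P_0(T)$ close to $M$. Reject at $v$ if every $p$-value in $Q_s(v)$ lies in $T$. For nonincreasing $g$ one can take $T=[0,t]$, which gives the maximum filter. Chi (2008) uses such rectangular regions for several $p$-values that concern the same hypothesis.

**Rule II.** Choose $s$ and $\lambda$. Reject at $v$ if
$$\sum_{\|x\|\le s}(1+\|x\|)^{-3d/4}X(v+x)\le\lambda .$$

**Rule III.** Choose an odd integer $L$ and an integer $\ell$.

*Step 1.* Tile $\mathbb Z^d$ by cubic blocks of side $L$, one of them centered at $v$.

*Step 2.* If $L=1$, flag $x$ when $g(p(x))\le1$. If $L>1$ and $d=2$, flag a block when
$$U=\sum_{x\ne y\in Q}\frac{X(x)X(y)}{\|x-y\|}\ \ge\ \tfrac12\Delta^2L\log L, \tag{3.1}$$
where $Q$ is the union of the block and its eight neighbors.

*Step 3.* Retain $v$ if some path of $\ell$ distinct blocks, starting at the block of $v$, contains at least $\ell/2$ flagged blocks. Otherwise reject.

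Rule III exploits the fact that, in the absence of holes, each null point is joined to infinity by a null path.

## 4. Limits of spatial aggregation

Asymptotic relations in this section refer to $\rho\to0$. Positive constants $c$ and $C$ may depend on $d,g,\pi_1,j$ and $\gamma$, but not on $\rho$ or $n$.

### 4.1. The critical level

For a finite set $B$, let $\partial^-B$ be the set of its points that have a nearest neighbor outside $B$. Define
$$c_j(M)=\max_{B\text{ connected},\ j\le|B|<\infty}\frac{|B|}{|\partial^-B|}\,M^{-|B|},\qquad r_\rho=\tfrac12(d\rho)^{-1/(d-1)} .$$
The function $c_j$ is continuous on $(1,\infty)$, since locally only finitely many sizes $|B|$ matter. Moreover $|\partial^-B|\ge\min(|B|,4)$, and $i/4\le(5/4)^{i-4}$ for integers $i\ge4$. Hence
$$c_j(M)=M^{-j}\qquad\text{if } j\le4\text{ and }M\ge5/4. \tag{4.1}$$

**Theorem 4.1.** *Suppose that $M<\infty$.*

I. *For every $\rho\in(0,1]$, $\alpha_\infty(\mathcal C_1)\ge\rho/(\rho+M)$.*

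II. *For every fixed $j$, $\alpha_\infty(\mathcal C_j)\sim c_j(M)\rho$.*

III. *$\log\{1/\alpha_\infty(\mathcal H)\}\sim r_\rho\log M$.*

*Rule I attains the asymptotics in parts II and III.*

The bound in part I is the bound for independent labels quoted in Section 1, with the odds $\pi_0/\pi_1$ replaced by $\rho$. At best, spatial information removes the interior null points from consideration. Part III shows that connectivity of the null set is worth much more. In the plane the critical level becomes $M^{-(1+o(1))/(4\rho)}$.

### 4.2. The cost of the median

**Theorem 4.2.**

I. *For every $g$ and every $\rho\in(0,1]$, $\alpha^{\rm med}_\infty(\mathcal C_1)\ge 2\rho/\{5(1+\rho)\}$.*

II. *Suppose that $g$ is nonincreasing and $M<\infty$, and put $\widetilde M=2M/(M+1)$. Then*
$$\alpha^{\rm med}_\infty(\mathcal C_j)\sim c_j(\widetilde M)\rho,\qquad \log\{1/\alpha^{\rm med}_\infty(\mathcal H)\}\sim r_\rho\log\widetilde M .$$

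Part I includes Gaussian signals, for which unfiltered $p$-values have critical level zero. Combining the two theorems with (4.1) gives the exact room for improvement.

**Corollary 1.** *If $g$ is nonincreasing, $5/3\le M<\infty$ and $j\le4$, then*
$$\alpha^{\rm med}_\infty(\mathcal C_j)/\alpha_\infty(\mathcal C_j)\to\{(M+1)/2\}^j .$$

**Remark 1.** Each lower bound in Theorem 4.2 uses one random image for all thresholds $t$. For that image, $V(t)/n$ and $R(t)/n$ are monotone in $t$ with continuous limits, so they converge uniformly in probability. The bounds therefore extend to data-driven thresholds that stay bounded away from zero, such as the $\mathrm{FDR}_L$ threshold under the conditions of Theorem 4.3 of ZFY.

### 4.3. Fixed sensitivity

Near the critical level, Rule I may find only a small fraction of the active points. We now prescribe that fraction.

**Theorem 4.3.** *Fix $\gamma\in(0,1)$ and suppose that $\int g\log g<\infty$. There are constants $\delta_d>0$, depending only on $d$, and $\chi_\gamma>0$, depending only on $\gamma$, for which the following hold.*

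I. *For every fixed $j$, $\alpha_\infty(\mathcal C_j,\gamma)\asymp\rho$.*

II. *If $d=2$, or if $\Delta\ge1-\delta_d$, then $\log\{1/\alpha_\infty(\mathcal H,\gamma)\}\asymp\rho^{-1/(d-1)}$.*

III. *If $d\ge3$ and $\chi\le\chi_\gamma$, then $\alpha_\infty(\mathcal H,\gamma)\asymp\rho$.*

*Rule II attains the orders in parts I and III, and Rule III attains the order in part II.*

**Theorem 4.4.** *Fix $\gamma\in(0,1)$ and $j$, and suppose that $\int g\log g<\infty$ and $\chi<\infty$. For all small $\rho$,*
$$\alpha_\infty^{\rm sym}(\mathcal H,\gamma)\ge c\rho,\qquad \alpha_\infty^{\rm sym}(\mathcal C_j,\gamma)\ge c\rho\{\log(1/\rho)\}^{1/(2d)} .$$
*If also $G_1(1/2)>1/2$, then $\alpha_\infty^{\rm med}(\mathcal C_1,\gamma)\le C\rho\{\log(1/\rho)\}^{1/(2d)}$.*

Under these conditions, replacing the median by the mean or by a majority vote cannot improve the order on $\mathcal C_j$. The unequal weights of Rule II do improve it.

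**Corollary 2.** *Consider one-sided tests of $N(0,1)$ against $N(\mu,1)$, with $\mu>0$, on the class $\mathcal H$ at a fixed sensitivity $\gamma\in(0,1)$. The best median filter has level $\rho^{1+o(1)}$. The optimal level lies between $e^{-C/\rho}$ and $e^{-c/\rho}$ when $d=2$. When $d=3$, it is of order $\rho$ for sufficiently small $\mu$, and lies between $e^{-C/\sqrt\rho}$ and $e^{-c/\sqrt\rho}$ for sufficiently large $\mu$.*

This follows because $\int g\log g=\mu^2/2$, $\chi=e^{\mu^2}-1$, $\Delta=2\Phi(\mu/2)-1$ and $G_1(1/2)=\Phi(\mu)$.

### 4.4. An illustrative example

In Section 4.3 of ZFY, exponential noise is shifted by $\log M$ on the active set, so that $g=M\,\mathrm I_{[0,1/M]}$. For this model the constants can be found at every sensitivity.

**Theorem 4.5.** *Let $g=M\,\mathrm I_{[0,1/M]}$ with $M>1$. For fixed $\gamma\in[0,1)$ and $j$,*
$$\alpha_\infty(\mathcal C_j,\gamma)\sim c_j(M)\rho,\qquad \log\{1/\alpha_\infty(\mathcal H,\gamma)\}\sim(1-\gamma)^{1/(d-1)}r_\rho\log M .$$
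*The maximum filter attains both.*

Table 1 compares the levels computed by ZFY, which ignore the boundary, with our bounds for $\rho=0.2$. This is the boundary ratio of a $20\times20$ square. Our bounds concern the worst image in $\mathcal C_1(0.2)$, and not the particular rectangles that ZFY simulate.

**Table 1.** *Critical levels in the exponential model*

| $M$ | 8 | 16 | 24 | 36 |
|---|---|---|---|---|
| Conventional procedure (ZFY) | 0.4130 | 0.2471 | 0.1795 | 0.1273 |
| $\mathrm{FDR}_L$, boundary ignored (ZFY) | 0.0103 | 0.0013 | 0.0004 | 0.0001 |
| Lower bound, all procedures | 0.0244 | 0.0123 | 0.0083 | 0.0055 |
| Lower bound, all median filters | 0.0667 | 0.0667 | 0.0667 | 0.0667 |

## 5. Discussion

The benefit of spatial information is governed by how cheaply a null point can be hidden among active ones. If holes are allowed, one point suffices. Otherwise the null point must be reached by a path. At a fixed sensitivity, a long null path can be detected at every signal strength in the plane, but not in three dimensions.

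The lower bounds hold for any larger model that contains ours, including models that allow dependence. The upper bounds use independence and knowledge of $g$ and $\rho$. Rule III is a proof of attainability, since its blocks are impractically large for weak signals. We have not located the transition between parts II and III of Theorem 4.3 when $d\ge3$, nor found the constants in that theorem for general $g$.

## Appendix A: Geometric bounds and random images

For a local rule, $V$ and $S$ are sums of finitely dependent indicators, so their variances are $O(n)$ uniformly in $A$. If $ER/n$ is bounded away from zero, Chebyshev's inequality gives
$$\mathrm{FDR}=EV/ER+o(1),\qquad P(R\ge1)\to1. \tag{A.1}$$
The same holds for the finitely dependent random images defined below.

### A.1. Counting null points in a window

Let $z(v)=|Q_s(v)\setminus A|$ and $k=(2s+1)^d$. A cube containing both null and active points contains a point of $\partial A$. Therefore
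$$\#\{v:0<z(v)<k\}\le k|\partial A|. \tag{A.2}$$

**Lemma 1.** *For $A\in\mathcal C_j$ and $a>1$,*
$$\sum_{v\in\mathcal V\setminus A}a^{-z(v)}\le\Big\{c_j(a)+\sum_{i>s}(2i+1)^da^{-i}\Big\}|\partial A|+na^{-k}.$$

*Proof.* A null path from $v$ that leaves $Q_s(v)$ has at least $s+1$ points in that cube. So if $z(v)\le s$, then $v$ lies in a hole $B\subset Q_s(v)$, and $z(v)\ge|B|$. Such points of $B$ contribute at most $|B|a^{-|B|}\le c_j(a)|\partial^-B|$. The sets $\partial^-B$ for different holes are disjoint subsets of $\partial A$.

If $z(v)=i$ with $s<i<k$, a shortest nearest-neighbor path in the cube from $v$ to $A$ has at most $i$ null points. Thus $v$ is within distance $i$ of $\partial A$, and there are at most $(2i+1)^d|\partial A|$ such points. The points with $z(v)=k$ give the last term. ∎

**Lemma 2.** *For $A\in\mathcal H$, every null point has $z(v)>s$, and*
$$\#\{v\in A:z(v)>0\}\le d(2s+1)^{d-1}|\partial A| .$$

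*Proof.* The first claim follows from the first sentence of the preceding proof.

Let $K$ be a nearest-neighbor component of $A$. We show that $\partial K$ is connected, by the parity method of Timár (2013). Suppose that $\partial K$ splits into nonempty sets $D,D'$ with no adjacent pair between them. Let $F$ be the set of nearest-neighbor edges from $K$ to $D$.

A unit square has an even number of edges leaving $K$, and their outer endpoints lie all in $D$ or all in $D'$. So it has an even number of edges in $F$. Unit squares generate all lattice cycles modulo 2. Hence some function $\sigma:\mathbb Z^d\to\{0,1\}$ changes value exactly across the edges of $F$. Take $\sigma=0$ on $K$. Then $\sigma=1$ on $D$ and $\sigma=0$ on $D'$.

Since the null set is connected, it contains adjacent points $x,y$ with $\sigma(x)=1$ and $\sigma(y)=0$. A unit cube containing both has an edge in $F$, so it meets $D$ and $K$. Walk in this cube by nearest-neighbor steps from $y$ to $K$. The last point before the first entry into $K$ has $\sigma=0$, so it belongs to $D'$. It is adjacent to a point of $D$, a contradiction.

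Now let $v\in K$ have $z(v)>0$, and let $D$ be the connected component of $\partial A$ containing $\partial K$. Then $v\in D+Q_s(0)$. Also, $v$ lies in the slab between the least and greatest first coordinates of $D$. Adding the points of $D$ one at a time along a spanning tree gives
$$|D+Q_s(0)|\le(2s+1)^d+(|D|-1)\,d(2s+1)^{d-1}.$$
The cubes at two extreme points of $D$ place at least $2s(2s+1)^{d-1}$ of these points outside the slab. At most $d(2s+1)^{d-1}|D|$ remain. Sum over $D$. ∎

### A.2. An insertion inequality

Fix a cube $\Gamma\subset\mathcal V$ with $|\Gamma|/n\to2\pi_1$. Let $\Lambda\subset\mathbb Z^d$ be periodic. Let $\Pi$ be a Poisson process of finite sets of bounded diameter, called *defects*, with periodic intensity $\nu$. Put
$$A=\Gamma\setminus\Big(\Lambda\cup\bigcup_{B\in\Pi}B\Big),$$
and let $\theta$ be the density of the removed set. We have $|\partial A|\le|\Gamma\setminus A|+o(n)$. So if $\theta/(1-\theta)<\rho\le1$, the two inequalities in Definition 1 hold with probability tending to one.

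Suppose that $A\in\mathcal C$ with probability tending to one. After averaging over $A$, a procedure as in Definition 2 satisfies
$$EV/n\le\mathrm{FDR}\le\alpha+o(1),\qquad P(R\ge1)\to1,\qquad ES\ge\gamma E|A|-o(n). \tag{A.3}$$

For $v\in\Gamma\setminus\Lambda$, let $P^v$ be the law of the image and data when the defects containing $v$ are deleted. This is the conditional law given $v\in A$. Let $P^v_B$ be the law when the single defect $B$ is then added. Keeping only the case of exactly one defect through $v$, we obtain, for every event $D$ determined by the data and the randomization,
$$P(v\notin A,\,D)\ge P(v\in A)\sum_{B\ni v}\nu(B)P^v_B(D),\qquad P(v\in A,\,D)=P(v\in A)P^v(D). \tag{A.4}$$

If $M<\infty$, then $P_B^v(D)\ge M^{-|B|}P^v(D)$. The posterior odds that $v$ is null are therefore at least
$$\omega(v)=\sum_{B\ni v}\nu(B)M^{-|B|}.$$
Points outside $\Gamma\setminus\Lambda$ are surely null. Conditioning on the data, as in Chi and Tan (2008), gives
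$$\mathrm{FDR}\ge\frac{\omega}{1+\omega}\,P(R\ge1),\qquad \omega=\min_{v\notin\Lambda}\omega(v). \tag{A.5}$$

For a symmetric filter, let $\beta(z)$ be the rejection probability when the window has $z$ null points. Draw $v$ from the points whose window lies in $\Gamma$, with probability proportional to $P(v\in A)$, and then draw the image from $P^v$. Let $Z$ be the number of null points in the window. Let $J_B$ be the number of its active points that lie in $B$. Summing (A.4) over $v$ gives
$$ES=E|A|\,E\beta(Z)+o(n),\qquad EV\ge E|A|\,E\sum_{B\ni v}\nu(B)\beta(Z+J_B)-o(n). \tag{A.6}$$
Each null point belongs to at most $k$ windows, so
$$EZ\le k\theta/(1-\theta)+o(1). \tag{A.7}$$

### A.3. Three designs

Fix a small $\varepsilon>0$.

**Design 1.** Take $\Lambda=\varnothing$. Give intensity $q$ to each translate of a connected set $B$ with $|B|\ge j$. Every hole then has at least $j$ points. Also,
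$$|\partial A|\le\{q|\partial^-B|+o_P(1)\}|\Gamma|,\qquad |A|=\{e^{-q|B|}+o_P(1)\}|\Gamma|.$$
Unless stated otherwise, $q=(1-\varepsilon)\rho/|\partial^-B|$. When $q|B|$ is small, $A\in\mathcal C_j$ with probability tending to one.

**Design 2.** Let $r=\lceil(1+\varepsilon)r_\rho\rceil$ and $\mathbf 1=(1,\dots,1)$. Take the union of diagonal lines
$$\Lambda=\Big\{i\mathbf 1+2ry:\ i\in\mathbb Z,\ y\in\mathbb Z^d,\ \textstyle\sum_ay_a=0\Big\}.$$
It is a sublattice of index $d(2r)^{d-1}$, so its density is at most $\rho/(1+\varepsilon)$.

Every $x$ is within distance $r$ of $\Lambda$. To see this, put $y_a(i)=\lfloor(x_a-i+r)/(2r)\rfloor$. The residuals $x_a-i-2ry_a(i)$ lie in $[-r,r-1]$. Choose $i$ with $\sum_ay_a(i)\ge0>\sum_ay_a(i+1)$. The coordinates that drop between $i$ and $i+1$ are those with residual $-r$. Lowering $\sum_ay_a(i)$ of them by one makes the sum zero and changes their residuals to $r$.

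For $x\notin\Lambda$, let $B_x$ be a shortest path from $x$ to $\Lambda$ with its last point omitted, chosen periodically in $x$. Then $|B_x|=\operatorname{dist}(x,\Lambda)\le r$. Give each $B_x$ intensity $\rho^3$. The null set is connected, because every line leaves $\Gamma$. Its density satisfies $\theta\le\rho/(1+\varepsilon)+\rho^3r$. For small $\rho$, therefore, $A\in\mathcal H$ with probability tending to one.

**Design 3.** Let $\ell=\lceil4/\rho\rceil$, $q=\rho/4$ and $\Lambda=\{x:x_1\in\ell\mathbb Z\}$. Let $F(0),\dots,F(\ell-1)$ be a random path in which $F(i)$ has first coordinate $i$. At each $w\in\Lambda$, attach a Poisson$(q)$ number of independent copies of $\{w+F(i)-F(0):0\le i<\ell\}$. The null set is connected and $\theta\le\rho/2$. So for $\rho<1$, $A\in\mathcal H$ with probability tending to one.

Suppose that $v_1\equiv i_0\pmod\ell$ with $0<i_0<\ell$. For each realization of $F$, exactly one $w$ makes the path pass through $v$. The defects through $v$ thus have total intensity $q$, and their normalized law is that of
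$$\{v+F(i)-F(i_0):0\le i<\ell\}. \tag{A.8}$$

## Appendix B: Proofs of Theorems 4.1, 4.2 and 4.5

### B.1. Proof of Theorem 4.1

*Lower bounds.* For part I, use Design 1 with $B$ a single point and $e^q-1<\rho$. The labels in $\Gamma$ are independent, with null odds $\theta/(1-\theta)=e^q-1$. The posterior odds are at least $(e^q-1)/M$, so (A.5) holds with this value of $\omega$. Let $e^q-1$ increase to $\rho$.

For part II, use Design 1 with $B$ attaining $c_j(M)$. Then $\omega=(1-\varepsilon)c_j(M)\rho$. For part III, use Design 2, in which $\omega\ge\rho^3M^{-r}$. In both cases apply (A.3) and (A.5), let $\rho\to0$, and then let $\varepsilon\to0$.

*Upper bounds.* Consider a symmetric filter on $Q_s(v)$ for which
$$\beta(0)>0,\qquad \beta(z)\le a^{-z}\beta(0)\quad(0\le z\le k), \tag{B.1}$$
where $a>1$.

On $\mathcal C_j$, take $s=\lfloor\rho^{-1/(2d)}\rfloor$. Then $k\rho\to0$, and Lemma 1 and (A.2) give
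$$\frac{EV}{ES}\le\frac{\{c_j(a)+o(1)\}\rho+a^{-k}/\pi_1}{1-k\rho}=\{c_j(a)+o(1)\}\rho .$$

On $\mathcal H$, take $s=\lfloor(1-\varepsilon)r_\rho\rfloor-1$. By Lemma 2, at least $\varepsilon|A|$ active points have $z(v)=0$, and hence $EV/ES\le a^{-s}/(\varepsilon\pi_1)$.

By (A.1), these are bounds on the limiting FDR. Rule I satisfies (B.1) with $a=P_1(T)/P_0(T)$, which can be taken arbitrarily close to $M$. ∎

### B.2. Proof of Theorem 4.2

*Part I.* Use the image from part I of Theorem 4.1. The $p$-values in $\Gamma$ are then i.i.d. Let the window of $v$ lie in $\Gamma$, and let $D$ be the event that at least $h$ of its other $k-1$ values are at most $t$. This event implies rejection and is independent of the label of $v$.

Rejection without $D$ requires that exactly $h$ values are at most $t$ and that $p(v)$ is among them. By exchangeability,
$$P(v\text{ null and rejected})\ge\theta P(D)\ge\theta(1-h/k)P(v\text{ rejected}).$$
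Here $1-h/k\ge2/5$, and all rejections outside $\Gamma$ are false. Apply (A.1) and let $\theta$ increase to $\rho/(1+\rho)$.

*Part II, upper bounds.* Since $G_1(t)/t\to M$ as $t\to0$, we have $\beta(z)/\beta(0)\to EM^{-Y}$. Here $Y$ is the number of null points in a uniformly chosen $h$-subset of the window. The expectation of a convex function of a hypergeometric variable is at most that for the corresponding binomial variable [Hoeffding (1963), Theorem 4]. Therefore
$$EM^{-Y}\le\{1-(1-1/M)h/k\}^z\le\widetilde M^{-z}.$$
For each $a\in(1,\widetilde M)$ and each $s$, (B.1) thus holds when $t$ is small enough. The upper bounds of Section B.1 apply.

*Part II, lower bounds.* Since $G_1(t)\ge t$, the function $\beta$ is nonincreasing. Making an active point $x$ null lowers the rejection probability by
$$\{1-t/G_1(t)\}\,P(\text{exactly $h$ values are at most $t$, including }p(x)).$$
The probabilities in this display sum to at most $h\beta(z)$ over the $k-z$ active points. Hence, for every $t$,
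$$\beta(z+1)\ge\Big\{1-\Big(1-\frac1M\Big)\frac h{k-z}\Big\}\beta(z).$$
Fix $a>\widetilde M$. There are $\delta>0$ and $k_0$ such that $\beta(z+1)\ge\beta(z)/a$ whenever $k\ge k_0$ and $z\le2\delta k$.

For $\mathcal C_j$, use Design 1 with $B$ attaining $c_j(a)$. For $\mathcal H$, use Design 2 and keep only the term $B_v$ in (A.6). Since $B_v$ is a shortest path starting at the center of the window, $J_{B_v}\le\min(r,Ck^{1/d})$. After increasing $k_0$, all retained terms have $J_B\le\delta k$.

Both $\beta(Z)$ and $\mathrm I(Z\le\delta k)$ are nonincreasing in $Z$, so they are nonnegatively correlated. With (A.7), this gives
$$E\{\beta(Z)\mathrm I(Z\le\delta k)\}\ge\{1-O(\rho)\}E\beta(Z).$$
By (A.6), the lower limit of $EV/ES$ is at least
$$\{1-O(\rho)\}(1-\varepsilon)c_j(a)\rho\quad\text{in Design 1},\qquad \{1-O(\rho)\}\rho^3a^{-r}\quad\text{in Design 2}.$$
These bounds are uniform in $t$ and in $k\ge k_0$.

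If $k<k_0$, then $\beta(k)\ge M^{-k_0}\beta(0)$. The points outside $\Gamma$ make the limiting FDR at least $(1-2\pi_1)M^{-k_0}$, which does not tend to zero with $\rho$. To finish, let $\rho\to0$, and then let $a\downarrow\widetilde M$ and $\varepsilon\downarrow0$. ∎

### B.3. Proof of Theorem 4.5

The case $\gamma=0$ is Theorem 4.1, so let $\gamma>0$. With $T=[0,1/M]$, Rule I has $\beta(z)=M^{-z}$. On $\mathcal C_j$, the rule of Section B.1 has sensitivity at least $1-k\rho\to1$. This proves the first claim.

On $\mathcal H$, take the largest $s$ with $d(2s+1)^{d-1}\rho\le1-\gamma$. By Lemma 2, the sensitivity is at least $\gamma$ and the limiting FDR is at most $M^{-s}/(\gamma\pi_1)$.

For the converse, use Design 2 with $\varepsilon<\gamma$, and put $r'=\lceil(1-\gamma+\varepsilon)^{1/(d-1)}r\rceil$. For small $\rho$ we have $r'<r$. Distinct lines of $\Lambda$ are at distance at least $2r$, because a nonzero integer vector with sum zero has two coordinates differing by at least 2. Their $r'$-neighborhoods are therefore disjoint. Each has $(2r'+1)^d-(2r')^d\ge d(2r')^{d-1}$ points per point of the line.

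These neighborhoods thus have density at least $(r'/r)^{d-1}\ge1-\gamma+\varepsilon$. By (A.3), they contain on average at least $\varepsilon|\Gamma|/2$ true discoveries when $\rho$ is small and $n$ is large. At each of their points outside $\Lambda$, $\omega(v)\ge\rho^3M^{-r'}$. So (A.4) gives $EV\ge\rho^3M^{-r'}\varepsilon|\Gamma|/2$. Let $\rho\to0$ and then $\varepsilon\to0$. ∎

## Appendix C: Proofs of Theorems 4.3 and 4.4

### C.1. Lower bounds on the level in Theorem 4.3, parts I and II

Given the image, the likelihood ratio of $P^v$ to $P^v_B$ is the product of $g(p(x))$ over the active points of $B$. Let $|B|\le b$ and $C_0=(2/\gamma)\int g\log^+g$. By Markov's inequality, this ratio exceeds $e^{C_0b}$ with $P^v$-probability at most $\gamma/2$. Hence
$$P_B^v(D)\ge e^{-C_0b}\{P^v(D)-\gamma/2\}.$$
Take $D=\{v\text{ rejected}\}$ in (A.4), sum over $v$, and use (A.3). Design 1 with a fixed $B$ gives $\alpha\ge c\rho$. Design 2, with only the term $B_v$ and with $b=r$, gives $\alpha\ge c\rho^3e^{-C_0r}$.

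### C.2. Upper bounds in parts I and III

Use Rule II with $s=\lfloor\rho^{-1/(2d)}\rfloor$. The sum of the squared weights is bounded in $s$. By Hoeffding's inequality, $\lambda$ can be fixed so that a wholly active window leads to rejection with probability at least $(1+\gamma)/2$. By (A.2), the sensitivity exceeds $\gamma$ for small $\rho$.

If $Q_i(v)$ is wholly null and $i\le s$, the statistic has mean at least $\Delta(1+i)^{d/4}$. The rejection probability is then at most $C\exp\{-c(1+i)^{d/2}\}$. Group the null points by the largest such $i$ and apply (A.2) with radius $i+1$. This gives
$$EV\le C|\partial A|\sum_{i\ge0}(2i+3)^de^{-c(1+i)^{d/2}}+Cne^{-cs^{d/2}}\le C\rho|A| .$$
The bound holds on $\mathcal C_1$, and hence on all its subclasses. Apply (A.1).

### C.3. Upper bound on the level in part II

**Lemma 3.** *Let $d=2$ and $A\in\mathcal H$. Under (3.1), a block containing a null point is flagged with probability at least $1-C/\log L$. A block with $Q\subset A$ is flagged with probability at most $C/\log L$.*

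*Proof.* Let $w(x,y)=1/\|x-y\|$, with $w(x,x)=0$. Put
$$N=Q\setminus A,\qquad \mathcal E=\sum_{x,y\in N}w(x,y),\qquad b(x)=\sum_{y\in N}w(x,y).$$
With $\xi=X-EX$,
$$U=\Delta^2\mathcal E+2\Delta\sum_{x\in Q}b(x)\xi(x)+\sum_{x,y\in Q}w(x,y)\xi(x)\xi(y).$$
The last two terms are centered and uncorrelated, so $\operatorname{Var}U\le4\sum b^2+2\sum w^2$.

In the plane, $\sum_{x\in Q}w(x,y)\le CL$ and $\sum_{x\in Q}w(x,y)^2\le C\log L$. For $y\ne y'$, the triangle inequality gives
$$w(x,y)w(x,y')\le w(y,y')\{w(x,y)+w(x,y')\}.$$
Expanding $\sum b^2$ and using these bounds, we obtain
$$\operatorname{Var}U\le C(L\mathcal E+L^2\log L).$$
If $N$ is empty, then $\mathcal E=0$, and Chebyshev's inequality proves the second claim.

If the block contains a null point, then $N$ contains a path of distinct points $x_0,\dots,x_L$. Since $\|x_a-x_b\|\le|a-b|$,
$$\mathcal E\ge\sum_{a\ne b}|a-b|^{-1}\ge L\log L .$$
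The block is therefore unflagged with probability at most $P(U<\Delta^2\mathcal E/2)\le CL/\mathcal E\le C/\log L$. ∎

Define $\delta_d$ by $2\cdot3^d\,\delta_d^{1/(2\cdot3^d)}=1/2$. If $d=2$, fix $L$ so large that both errors in Lemma 3 are at most $\delta_d$. If instead $\Delta\ge1-\delta_d$, take $L=1$. The two flagging errors then sum to $1-\Delta\le\delta_d$.

Flags of blocks whose indices agree modulo 3 are independent. Any collection of at least $\ell/2$ blocks contains at least $\ell/(2\cdot3^d)$ such blocks.

If $v$ is null, an infinite null path from $v$ supplies a path of $\ell$ distinct blocks that all contain null points. Rejection requires half of them to be unflagged. This has probability at most $2^\ell\delta_d^{\ell/(2\cdot3^d)}\le2^{-\ell}$.

Put $s=(\ell+1)L$. If $Q_s(v)\subset A$, a union bound over paths and their subsets shows that $v$ is retained with probability at most $3^{d\ell}2^\ell\delta_d^{\ell/(2\cdot3^d)}=2^{-\ell}$.

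Take the largest $\ell$ with $d(2s+1)^{d-1}\rho\le(1-\gamma)/2$. Then $\ell\asymp r_\rho$. By Lemma 2, the sensitivity exceeds $\gamma$ for small $\rho$. By (A.1), the limiting FDR is at most $2^{-\ell}/(\gamma\pi_1)$.

### C.4. Lower bound in part III

We use Design 3 with the following path. Let $\phi(x)=(1-|x|)_+$, and let the $U_{a,b}$ be independent and uniform on $[0,1]$. Define
$$f(i)=\frac18\sum_{a=0}^{\lceil\log_2\ell\rceil}2^{3a/4}\sum_{b\in\mathbb Z}U_{a,b}\,\phi(2^{-a}i-b).$$
Since $\sum_{a\ge0}2^{-a/4}<8$, the function $f$ is 1-Lipschitz. With an independent copy $\tilde f$, the sequence
$$F(i)=(i,\lfloor f(i)\rfloor,\lfloor\tilde f(i)\rfloor,0,\dots,0)$$
is therefore a path.

**Lemma 4.** *Let $B,B'$ be independent with the law (A.8). As $\chi\to0$, $E(1+\chi)^{|B\cap B'|}\to1$, uniformly in $\ell$ and $i_0$.*

*Proof.* Condition on $B'$. An intersection at index $i$ requires $F(i)-F(i_0)$ to equal a prescribed vector.

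Let $i_0\le i'<i$ with $i-i'\ge2$. Choose $a$ with $2^{a+1}\le i-i'<2^{a+2}$, and let $b$ be an integer nearest to $2^{-a}i$. The corresponding tent function is at least $1/2$ at $i$ and vanishes at all indices up to $i'$. Given all variables other than $U_{a,b}$, the values of $f$ up to $i'$ are fixed, while $f(i)$ is uniform on an interval of length at least $2^{3a/4}/16$.

The same holds independently for $\tilde f$. So, given the path up to $i'$, an intersection at $i$ has probability at most $C_1(i-i')^{-3/2}$, where $C_1\ge1$ is an absolute constant. This bound is trivial when $i-i'=1$.

Let $N_+$ and $N_-$ count the intersections after and before $i_0$. For small $x>0$, expand $(1+x)^{N_+}$ over sets of intersection indices. Successive conditioning gives
$$E(1+x)^{N_+}\le\sum_{b\ge0}\Big(C_1x\sum_{i\ge1}i^{-3/2}\Big)^b\le\frac1{1-3C_1x}.$$
The same argument in the reverse direction bounds $N_-$. Since $|B\cap B'|=1+N_++N_-$, the Cauchy–Schwarz inequality with $x=2\chi+\chi^2$ proves the lemma. ∎

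Condition on the image $A$ drawn under $P^v$. The $\chi^2$ divergence of the mixture $q^{-1}\sum_{B\ni v}\nu(B)P_B^v$ from $P^v$ is then
$$E(1+\chi)^{|B\cap B'\cap A|}-1 .$$
By Lemma 4, there is $\chi_\gamma>0$ such that this is at most $\gamma^2$ whenever $\chi\le\chi_\gamma$. The total variation distance is then at most $\gamma/2$, and averaging over the image preserves this bound. Hence
$$\sum_{B\ni v}\nu(B)P_B^v(D)\ge q\{P^v(D)-\gamma/2\}.$$
Summing (A.4) gives $EV\ge q(ES-\gamma E|A|/2)$. By (A.3), $\alpha\ge c\rho$. This completes the proof of Theorem 4.3. ∎

### C.5. Proof of Theorem 4.4

**Lemma 5.** *Suppose that $\chi<\infty$, and fix $C_2$. There is $c>0$ such that, for all large $k$, every symmetric filter has the following property. If $z\le k/4$, $\beta(z)\ge\gamma/2$ and $0\le J\le C_2\sqrt k$, then $\beta(z+J)\ge c$.*

*Proof.* Consider a window with $z\le k/2$ null points, and let $\bar Y$ be the average of $1/g(p(x))$ over its active points. By symmetry of the filter,
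$$\beta(z+1)=\beta(z)\,E(\bar Y\mid\text{rejection}).$$
The summands of $\bar Y$ are nonnegative, with mean 1 and second moment $1+\chi$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$\log Ee^{\lambda(1-\bar Y)}\le\lambda^2(1+\chi)/k\qquad(\lambda\ge0).$$

Put $y(z)=\{\log(1/\beta(z))\}^{1/2}$ and $\tau=2\{(1+\chi)/k\}^{1/2}$. Jensen's inequality gives
$$\lambda E(1-\bar Y\mid\text{rejection})\le\lambda^2\tau^2/4+y(z)^2 .$$
Optimizing over $\lambda$ yields $\beta(z+1)\ge\{1-\tau y(z)\}\beta(z)$. If $\tau y(z)\le1/2$, then $y(z+1)^2\le y(z)^2+2\tau y(z)$, and so $y(z+1)\le y(z)+\tau$. Since $J\tau$ is bounded and $\tau\to0$, this step can be repeated $J$ times. ∎

*Lower bounds.* We may assume that the filter attains a level $\alpha\le\sqrt\rho$. Applying it to $A=\Gamma$ shows that $\beta(0)\ge\gamma$ and $\beta(k)\le\sqrt\rho/(1-2\pi_1)$. The data processing inequality gives
$$k\int g\log g\ge\gamma\log\{1/\beta(k)\}-\log2 .$$
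Thus $k\ge c\log(1/\rho)$.

For $\mathcal H$, use Design 3 with $F(i)=(i,0,\dots,0)$. Each defect meets the window in at most $Ck^{1/d}\le C\sqrt k$ points. For $\mathcal C_j$, use Design 1 with a cube $B$ of size $|B|\asymp\{\log(1/\rho)\}^{1/2}$, which is also at most $C\sqrt k$.

In both designs $\theta\to0$ as $\rho\to0$. By (A.3), (A.6) and (A.7), the event $\{\beta(Z)\ge\gamma/2,\ Z\le k/4\}$ has probability at least $\gamma/4$ for small $\rho$ and large $n$. Lemma 5 and (A.6) now give
$$\alpha\ge c\sum_{B\ni v}\nu(B).$$
This sum equals $\rho/4$ in Design 3. In Design 1 it is of order $\rho|B|^{1/d}\asymp\rho\{\log(1/\rho)\}^{1/(2d)}$.

*Upper bound.* Take the smallest cubic window with $k\ge C_3\log(1/\rho)$. Fix $\lambda>0$ with $e^{-2\lambda^2}<1-\gamma$, and choose $t$ with $G_1(t)=1/2+\lambda/\sqrt k$. Since $G_1(1/2)>1/2$, the difference $G_1(t)-t$ is bounded away from zero for large $k$. Hoeffding's inequality gives
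$$\beta(0)\ge1-e^{-2\lambda^2},\qquad \beta(z)\le Ce^{-cz^2/k}.$$
By (A.2), the sensitivity exceeds $\gamma$ for small $\rho$.

Following a fixed nearest-neighbor path from $0$ to $x$ shows that
$$\#\{v\notin A:v+x\in A\}\le d\|x\|\,|\partial A| .$$
For $1\le y\le k/2$, let $s'$ be the least integer with $(2s'+1)^d\ge2y$. If $z(v)\le y$, at least half of $Q_{s'}(v)$ is active. Averaging the last display over $x\in Q_{s'}(0)$ gives
$$\#\{v\notin A:z(v)\le y\}\le Cy^{1/d}|\partial A| .$$
Grouping the values $z(v)\le k/2$ into intervals of length $\sqrt k$, we obtain
$$EV\le C|\partial A|\sum_{i\ge1}(i\sqrt k)^{1/d}e^{-c(i-1)^2}+Cne^{-ck/4}\le C\rho k^{1/(2d)}|A|$$
when $C_3$ is large enough. Apply (A.1). ∎

## References

Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.* **52**. arXiv:2109.13601.

Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* **36** 1726–1757.

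Arias-Castro, E. and Donoho, D. L. (2009). Does median filtering truly preserve edges better than linear filtering? *Ann. Statist.* **37** 1172–1206.

Benjamini, I., Pemantle, R. and Peres, Y. (1998). Unpredictable paths and percolation. *Ann. Probab.* **26** 1198–1211.

Berger, N. and Peres, Y. (2013). Detecting the trail of a random walker in a random scenery. *Electron. J. Probab.* **18**.

Cao, H. and Wu, W. B. (2022). Testing and estimation for clustered signals. *Bernoulli* **28**. arXiv:2104.14525.

Chatterjee, S. and Zeitouni, O. (2018). Thresholds for detecting an anomalous path from noisy environments. *Ann. Appl. Probab.* **28** 2635–2663.

Chi, Z. (2007). On the performance of FDR control: Constraints and a partial solution. *Ann. Statist.* **35** 1409–1431.

Chi, Z. (2008). False discovery rate control with multivariate $p$-values. *Electron. J. Stat.* **2** 368–411.

Chi, Z. and Tan, Z. (2008). Positive false discovery proportions: Intrinsic bounds and adaptive control. *Statist. Sinica* **18** 837–860.

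Davis, L. and Walther, G. (2026). An optimal false discovery rate controlling procedure for changepoint detection. arXiv:2608.00219.

Häggström, O. and Mossel, E. (1998). Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions. *Ann. Probab.* **26** 1212–1231.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Lacoin, H. (2010). New bounds for the free energy of directed polymers in dimension 1+1 and 1+2. *Comm. Math. Phys.* **294** 471–503.

Rabinovich, M., Ramdas, A., Jordan, M. I. and Wainwright, M. J. (2020). Optimal rates and trade-offs in multiple testing. *Statist. Sinica* **30** 741–762.

Sadhanala, V., Wang, Y.-X. and Tibshirani, R. J. (2016). Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers. *Adv. Neural Inf. Process. Syst.* **29**.

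Sun, W., Reich, B. J., Cai, T. T., Guindani, M. and Schwartzman, A. (2015). False discovery control in large-scale spatial multiple testing. *J. R. Stat. Soc. Ser. B* **77** 59–83.

Tansey, W., Koyejo, O., Poldrack, R. A. and Scott, J. G. (2018). False discovery rate smoothing. *J. Amer. Statist. Assoc.* **113** 1156–1171.

Timár, Á. (2013). Boundary-connectivity via graph theory. *Proc. Amer. Math. Soc.* **141** 475–480.

Zhang, C., Fan, J. and Yu, T. (2011). Multiple testing via $\mathrm{FDR}_L$ for large-scale imaging data. *Ann. Statist.* **39** 613–642.
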